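# WHEN ADAPTIVE SMOOTHING CONVERGES TO A MAXIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive smoothing replaces a locally Lipschitz function $f$ on $\mathbb R^n$, $n\ge2$, by its average $f_\varepsilon$ against a compactly supported kernel of width $\varepsilon$. We ask whether local minimizers of $f_\varepsilon$ can converge, as $\varepsilon\to0$, to a strict *maximizer* of $f$. For averages over cubes they can, with $f$ piecewise linear and the minimizers nondegenerate. The rotationally symmetric $C^2$ kernels which admit no such example are characterized by a single differential inequality. For the kernel $(1-\|z\|^2)_+^\alpha$, a piecewise linear example exists if and only if $\alpha<n-\frac12$. For rational $\alpha>n-\frac12$ there is no semialgebraic example either. For general Lipschitz functions, when $\varepsilon$ is reduced slowly and each stage improves on its starting point, the threshold is $\alpha=n+1$; this endpoint is left undecided.

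## 1. INTRODUCTION

Mayne and Polak [1] proposed to minimize a locally Lipschitz function $f$ through its averages $f_\varepsilon$ over cubes of side $2\varepsilon$. A smooth descent method is applied to $f_\varepsilon$, and its output initializes the same method for a smaller $\varepsilon$. They proved that all accumulation points satisfy $0\in\partial f(\hat x)$, where $\partial f$ is Clarke's generalized gradient. The first order theory has since been extended to other kernels and other smoothings [2, 3], and Schechtman [4] has described the limiting gradients of any definable family of approximations. These results do not distinguish minimizers from maximizers. In practice, however, each stage delivers a local minimizer of $f_\varepsilon$, and one would expect this at least to keep the iterates away from a maximizer of $f$.

A planar example shows that it does not. Let

$$h(s,y)\triangleq-\max\big\{|s|,\ |y|,\ \min\{350|y|-34s,\ 10s-2|y|\}\big\}.\tag{1.1}$$

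The graph of $h$ is a conical hill with two gullies, and its summit is its only stationary point. Yet near $(5\varepsilon,0)$ its average over squares is

$$h_\varepsilon(s,y)=\frac{(s-5\varepsilon)^2+y^2}{\varepsilon}-\frac{71}{3}\,\varepsilon .\tag{1.2}$$

Averaging has made a pit between the gullies. As $\varepsilon$ decreases, the pit carries the iterates to the summit.

The Gaussian kernel cannot do this to a cone. By the heat equation, the value at a local minimizer does not rise as the width decreases. This is the non-enhancement principle of scale space theory [5]; Jo [6] uses the same identity in studying branches of minimizers of Gaussian averages. It is also known that blurring can create extrema between symmetrically placed masses at particular scales [7], and our examples use that arrangement. The question here is whether a created minimum can persist at *all* small scales and end at a maximum. We have found no earlier treatment of it, and no second order guarantee of this kind for compactly supported kernels.

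The answer depends on the dimension. Suppose that $f$ is regarded as a function of $n+j$ variables, $j$ of them dummy, and is averaged over balls in $\mathbb R^{n+j}$. This amounts to using the kernel $(1-\|z\|^2)_+^{j/2}$. We prove that piecewise linear examples disappear exactly when $j\ge 2n-1$.

Section 2 fixes the definitions and relates them to the algorithm. Section 3 treats cubes and product kernels, and Section 4 classifies rotationally symmetric kernels. Semialgebraic and general Lipschitz functions are considered in Section 5.

## 2. THE APPROXIMATING FUNCTION

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and measures are nonnegative. A *kernel* is a compactly supported probability density $k$ of bounded variation. Thus $\|k(\cdot+v)-k\|_{L^1}\le C_k\|v\|$ for some constant $C_k$. Put

$$f_\varepsilon(x)\triangleq\int f(x+\varepsilon z)k(z)\,dz .\tag{2.1}$$

The kernel of [1] is uniform on $[-1,1]^n$. If $g$ is Lipschitz, then $\nabla g_1=(\nabla g)_1$, so that

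$$\|\nabla g_1\|\le \operatorname{Lip}g,\qquad \operatorname{Lip}\nabla g_1\le C_k\operatorname{Lip}g .\tag{2.2}$$

"Homogeneous" will mean positively homogeneous of degree one. For such $f$,

$$f_\varepsilon(x)=\varepsilon f_1(x/\varepsilon).\tag{2.3}$$

A *nondegenerate minimizer* of a function is a stationary point near which the function is strongly convex. Nondegenerate maximizers are defined similarly.

**Definition.** A *trap* for $k$ is a continuous, piecewise linear, homogeneous function $f$, negative off the origin, such that $f_1$ has a nondegenerate minimizer $p$.

By (2.3), $\varepsilon p$ is then a nondegenerate minimizer of $f_\varepsilon$ for every $\varepsilon>0$. The origin is the strict global maximizer of $f$. It is the only stationary point, since $\langle\xi,x\rangle=f(x)$ for all $\xi\in\partial f(x)$. Any piecewise linear function is homogeneous about each point, locally and up to a constant, so homogeneity is no restriction for our question.

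**Proposition 1.** *Let $p$ be a nondegenerate minimizer of $f_1$. If $\operatorname{Lip}g$ is small, $(f+g)_1$ has a nondegenerate minimizer, which tends to $p$ as $\operatorname{Lip}g\to0$.*

*Proof.* Let $f_1$ be strongly convex with modulus $c$ on the ball of radius $r$ about $p$. By (2.2), $(f+g)_1$ is strongly convex there if $C_k\operatorname{Lip}g<c$. Its minimizer on the ball is interior if also $\operatorname{Lip}g<cr/2$. Here $r$ may be taken arbitrarily small. □

In particular, a small linear perturbation of a trap is a trap. Consider now the method of [1] with steepest descent as its inner algorithm.

**Algorithm 1**

*Data:* $x_0\in\mathbb R^n$; $\varepsilon_i\searrow0$, $\gamma_i\searrow0$; $\Lambda\ge C_k\operatorname{Lip}f$.

*Step 0:* Put $i=1$.

*Step 1:* Starting at $x_{i-1}$, replace $x$ by $x-(\varepsilon_i/\Lambda)\nabla f_{\varepsilon_i}(x)$ until $\|\nabla f_{\varepsilon_i}(x)\|\le\gamma_i$. Call the result $x_i$.

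*Step 2:* Increase $i$ by one and return to Step 1. □

**Proposition 2.** *Let $f$ be a trap. There are a ball $D$ and numbers $q<1$, $\gamma>0$ with the following property. If $x_0\in\varepsilon_1D$, $\gamma_1\le\gamma$ and $\varepsilon_{i+1}\ge q\varepsilon_i$ for all $i$, then Step 1 always terminates and $x_i$ converges to the maximizer of $f$.*

*Proof.* Let $f_1$ be strongly convex with modulus $c$ on the closed ball $D$ of radius $r$ about $p$, and put $\gamma=cr/2$. In the variable $\xi=x/\varepsilon_i$, Step 1 iterates the map $\xi\mapsto\xi-\nabla f_1(\xi)/\Lambda$. This is a contraction of $D$ fixing $p$. Hence a stage which starts in $D$ terminates, and does so with $\|\xi-p\|\le\gamma_i/c\le r/2$. The next stage starts at $(\varepsilon_i/\varepsilon_{i+1})\xi$, which lies in $D$ provided that $(q^{-1}-1)(\|p\|+r/2)\le r/2$. Thus $x_i\in\varepsilon_iD$ for all $i$. □

## 3. CUBES AND PRODUCT KERNELS

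Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$.

**Theorem 1.** *Let $k$ be uniform on $[-1,1]^n$ and let $f(s,y)\triangleq\sum_{j=1}^{n-1}h(s,y_j)$, with $h$ as in (1.1). Then*

$$f_1(s,y)=(n-1)\big[(s-5)^2-\tfrac{71}{3}\big]+\|y\|^2$$

*whenever $s\ge2$ and $s+8\|y\|_\infty\le7$. Hence $f$ is a trap.*

*Proof.* It suffices to treat $n=2$. For $s'>0$ and $w\triangleq|y'|/s'\le10/3$,

$$h(s',y')=2|y'|-10s'+s'N(w).$$

Here $N(w)=9-2w$ on $[0,\frac1{10}]$, $N(w)=44-352w$ on $[\frac1{10},\frac18]$, and $N(w)=0$ for $w\ge\frac18$. Thus $\int_0^\infty N=0.89+0.11=1$.

The conditions on $(s,y)$ ensure that $w\le10/3$ throughout the square centered at $(s,y)$. They also ensure that $[-s'/8,s'/8]\subset[y-1,y+1]$ whenever $|s'-s|\le1$. The average of $h(s',\cdot)$ over $[y-1,y+1]$ is therefore $1+y^2-10s'+s'^2$. Averaging over $s'$ gives $(s-5)^2+y^2-71/3$. □

One might try to avoid traps by repeating the averaging a fixed number of times, or by using a product of smooth bump functions. Neither device works in all dimensions.

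**Theorem 2.** *Let $\kappa$ be an even kernel on $\mathbb R$. For all sufficiently large $n$, the kernel $\prod_{j=1}^n\kappa(z_j)$ has a trap.*

We first give a general construction, which is also needed in Section 4. Write $z=(z_0,z')\in\mathbb R\times\mathbb R^{n-1}$, and let $m(z')\triangleq\int k(z_0,z')\,dz_0$.

**Proposition 3.** *Let $\Phi\ge0$ be smooth with compact support in $\mathbb R^{n-1}$. Suppose that*

$$V(s,y)\triangleq\int s\,\Phi\Big(\frac{y+z'}{s}\Big)m(z')\,dz'=s^n\int\Phi(w)\,m(sw-y)\,dw\tag{3.1}$$

*has a nondegenerate maximizer in $\{s>0\}$. Then $k$ has a trap.*

*Proof.* Let $\phi(s,y)\triangleq(s/R)\Phi(Ry/s)$ for $s>0$, and $\phi\triangleq0$ otherwise. This function is nonnegative, homogeneous and Lipschitz. Moreover

$$\phi_1(Rs,y)=\int\Big(s+\frac{z_0}R\Big)\Phi\Big(\frac{y+z'}{s+z_0/R}\Big)k(z)\,dz ,$$

which converges to $V$ in $C^2$, locally on $\{s>0\}$, as $R\to\infty$. Fix $R$ so large that $\phi_1$ has a nondegenerate maximizer.

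Replace $\Phi$ by its piecewise linear interpolant on a fine uniform triangulation, and let $\tilde\phi$ be the resulting function. It is nonnegative, homogeneous and piecewise linear. The interpolants converge to $\Phi$ in $W^{1,\infty}$ with uniformly bounded supports, so $\operatorname{Lip}(\tilde\phi-\phi)$ can be made arbitrarily small. By Proposition 1, $-\tilde\phi-\eta\|\cdot\|_\infty$ is a trap when the mesh and $\eta>0$ are small. □

*Proof of Theorem 2.* Let $\kappa$ be supported in $[-\ell,\ell]$ and let $M_j$ be its $j$th moment. Choose an integer $J\ge2$ with $(2J-1)/\ell^2>1/M_2$. For a large constant $C$ there is a smooth, even, compactly supported $g\ge0$ such that

$$g(w)=C+\frac{w^2}{2M_2}-\frac{w^{2J}}{2JM_{2J}}>0\qquad\text{for } |w|\le 2\ell .$$

Let $U(w,\rho)\triangleq\int g(w+e^\rho z)\kappa(z)\,dz$. At the origin,

$$U_\rho=0,\qquad U_{\rho\rho}=2-2J<0,\qquad U_{ww}=\frac1{M_2}-\frac{(2J-1)M_{2J-2}}{M_{2J}}<0,$$

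the last because $M_{2J}\le\ell^2M_{2J-2}$. Hence $\psi\triangleq\log U$, which is even in $w$, satisfies $\psi_\rho=0$, $\psi_{\rho\rho}<0$ and $\psi_{ww}<0$ at the origin. For large $n$ there are therefore $\rho_n\to0$ with $\psi_\rho(0,\rho_n)=1/(n-1)$.

Take $\Phi(w)\triangleq\prod_{j<n}g(w_j)$. In the coordinates $\rho=-\log s$, $w=y/s$, we have

$$\log V=-\rho+\sum_{j<n}\psi(w_j,\rho).$$

At $w=0$, $\rho=\rho_n$ the gradient of this function vanishes. For large $n$ its Hessian there is diagonal and negative definite. Proposition 3 now applies. □

## 4. ROTATIONALLY SYMMETRIC KERNELS

For a function $G$ on $[0,\infty)$, let

$$\bar G(r)\triangleq\int_{\mathbb R}G\big(\sqrt{r^2+u^2}\big)\,du$$

be its Abel transform. If $k(z)=K(\|z\|)$, the marginal $m$ is rotationally symmetric with profile $\bar K$, and we write $m(r)$ for this profile. Define

$$P_1\triangleq r^{1-n}(r^nm)',\qquad P_2\triangleq r^{2-n}(r^nm)'',\qquad P_3\triangleq m''+\frac{n-2}{r}\,m',\tag{4.1}$$

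extended to $r=0$ by continuity. Note that $P_3$ is the Laplacian of the marginal.

**Theorem 3.** *A rotationally symmetric $C^2$ kernel has no trap if and only if there are numbers $b_1\in\mathbb R$ and $b_2,b_3\ge0$, with $b_2+b_3>0$, such that*

$$b_1P_1(r)+b_2P_2(r)+b_3P_3(r)\ge0\qquad\text{for all } r\ge0.\tag{4.2}$$

For $\alpha\ge0$, let $k_\alpha(z)\triangleq c_\alpha(1-\|z\|^2)^\alpha$ on the open unit ball $B$ and $k_\alpha\triangleq0$ elsewhere, where $c_\alpha$ normalizes the integral.

**Theorem 4.** *The kernel $k_\alpha$ has a trap if and only if $\alpha<n-\frac12$. If $\alpha\ge n-\frac12$, and $\hat x$ is a strict local maximizer of a continuous piecewise linear function $f$, then there is a $\gamma>0$ such that*

$$\|x-\hat x\|\le\gamma,\quad0<\varepsilon\le\gamma,\quad\|\nabla f_\varepsilon(x)\|\le\gamma\quad\Longrightarrow\quad\Delta f_\varepsilon(x)\le-\gamma/\varepsilon .$$

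Three auxiliary results precede the proofs. Call a measure on $\mathbb R^n$ *ruled* if it is an integral of measures, each carried by a straight line and having a convex density with respect to arc length. If $\phi\ge0$ is homogeneous, then $\phi(p+z)\,dz$ is ruled for every $p$. Indeed, in polar coordinates $z=-p+\tau\omega$ its density on each line is $\phi(\omega)\tau_+^n$.

The first result says that, as seen by a rotationally symmetric test function, a ruled measure is a mixture of uniformly weighted lines.

**Proposition 4.** *If $\mu$ is ruled, there is a measure $\nu$ on $[0,\infty)$ such that, for every Borel $G\ge0$,*

$$\int G(\|z\|)\,d\mu(z)=\int\bar G\,d\nu .\tag{4.3}$$

*Proof.* By Tonelli's theorem it suffices to treat one line. Let it lie at distance $r_0$ from the origin, and let $u$ be arc length measured from its nearest point. Only the even part of the density contributes to (4.3). This part is convex, hence nondecreasing in $|u|$, hence a mixture of indicators of sets $\{|u|>c\}$ with $c\ge0$.

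For such an indicator we use the following instance of Abel's inversion formula:

$$\int_{|u|>c}H(u^2)\,du=\frac2\pi\int_0^{\pi/2}\!\!\int_{\mathbb R}H(c^2\sec^2\vartheta+u^2)\,du\,d\vartheta .\tag{4.4}$$

This is trivial for $c=0$. For $c>0$, the substitutions $v=c^2\sec^2\vartheta$ and $w=v+u^2$ turn the right side into

$$\int_{c^2}^\infty H(w)\,\frac c\pi\int_{c^2}^w\frac{dv}{v\sqrt{(v-c^2)(w-v)}}\,dw=\int_{c^2}^\infty H(w)\,\frac{dw}{\sqrt w},$$

which is the left side. With $H(w)=G(\sqrt{r_0^2+w})$, the right side of (4.4) is an average of the values $\bar G(\sqrt{r_0^2+c^2\sec^2\vartheta})$, as required. □

**Proposition 5.** *Let $k$ be rotationally symmetric with continuous marginal. Let $\nu$ be a finite measure with compact support in $[0,\infty)$, and let the marginal be $C^2$ near $\{w:\|w\|\in\operatorname{supp}\nu\}$. If*

$$\int P_1\,d\nu=0,\qquad\int P_2\,d\nu<0,\qquad\int P_3\,d\nu<0,\tag{4.5}$$

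*then $k$ has a trap.*

*Proof.* Let $\tilde\nu$ be the orthogonally invariant measure on $\mathbb R^{n-1}$ with radial distribution $\nu$, and put

$$W(s,y)\triangleq s^n\int m(\|sw-y\|)\,d\tilde\nu(w).$$

This function is $C^2$ near $(1,0)$ and is invariant under orthogonal maps of $y$. The three integrals in (4.5) are $W_s$, $W_{ss}$ and $\Delta_yW$ at $(1,0)$. By the invariance, $(1,0)$ is a nondegenerate maximizer of $W$.

Let $\Phi\triangleq\tilde\nu*\chi$, where $\chi$ is a smooth probability density supported near the origin. Then (3.1) gives $V(s,y)=\int W(s,y-s\xi)\chi(\xi)\,d\xi$, which is close to $W$ in $C^2$ near $(1,0)$. Proposition 3 applies. □

For the third result let $\alpha>1$. Given a measure $\mu$ on $B$, define

$$T_j\triangleq\int_B(1-\|z\|^2)^{\alpha-j}d\mu\quad(j=0,1,2),\qquad a(\mu)\triangleq2\alpha\frac{T_1}{T_0}-n-2\alpha .$$

Let $\phi\ge0$ be continuous and let $k=k_\alpha$. Since $k_\alpha\in C^1\cap W^{2,1}$, the function $\phi_\varepsilon(x)$ is $C^1$ in $(x,\varepsilon)$ and $C^2$ in $x$. With $d\mu=c_\alpha\phi(x+\varepsilon z)\,dz$, differentiation of the kernel gives

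$$\phi_\varepsilon(x)=T_0,\qquad\varepsilon\,\partial_\varepsilon\phi_\varepsilon(x)=a(\mu)T_0,\qquad\varepsilon^2\Delta\phi_\varepsilon(x)=2\alpha\big[(2\alpha-2)T_2-(n+2\alpha-2)T_1\big].\tag{4.6}$$

Accordingly, we call $\mu$ *admissible* if $T_0>0$, $T_2<\infty$ and

$$T_2/T_1\le1+n/(2\alpha-2).$$

In the setting of (4.6), the last inequality says that $\Delta\phi_\varepsilon(x)\le0$.

**Proposition 6.** *Let $\alpha>1$ and let $\mu$ be admissible.*

*(i) $T_1/T_0\le T_2/T_1\le1+n/(2\alpha-2)$.*

*(ii) If $\mu$ is the restriction to $B$ of a ruled measure, then*

$$(\alpha-\tfrac12)\,a(\mu)\le n-1.$$

*This inequality is strict if $\mu$ also has a bounded density which is positive almost everywhere.*

*Proof.* Part (i) is the Cauchy–Schwarz inequality.

For (ii), put $\beta\triangleq\alpha+\frac12$, take $\nu$ from Proposition 4, and let $S_j\triangleq\int_{[0,1)}(1-r^2)^{\beta-j}d\nu$. For $\lambda>-1$, the Abel transform of $(1-r^2)^\lambda1_{r<1}$ is $I_\lambda(1-r^2)^{\lambda+1/2}1_{r<1}$, where $I_\lambda\triangleq\int_{-1}^1(1-u^2)^\lambda du$. Thus $T_j=I_{\alpha-j}S_j$. Since $I_{\lambda-1}/I_\lambda=(2\lambda+1)/(2\lambda)$ for $\lambda>0$,

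$$\frac{T_1}{T_0}=\frac\beta\alpha\,\frac{S_1}{S_0},\qquad\frac{T_2}{T_1}=\frac{\beta-1}{\alpha-1}\,\frac{S_2}{S_1}.$$

The Cauchy–Schwarz inequality for $\nu$ now yields

$$1+\frac{n-1+a(\mu)}{2\beta}=\frac{S_1}{S_0}\le\frac{S_2}{S_1}\le1+\frac{n-1}{2\beta-2}.$$

This rearranges to $(\beta-1)a(\mu)\le n-1$.

Equality forces $\nu|_{[0,1)}$ to be a point mass, say at $r_0$. By (4.3), $\mu\{\|z\|<r\}$ is then a positive multiple of $\sqrt{(r^2-r_0^2)_+}$ for $r\le1$. A positive density rules out $r_0>0$. A bounded density rules out $r_0=0$, because $n\ge2$. □

*Proof of Theorem 3.* Suppose that $k$ has no trap. By Proposition 5, the convex cone generated by the vectors $(P_1,P_2,P_3)(r)$ does not meet the convex cone $\{0\}\times(-\infty,0)^2$. Separating them gives (4.2) with $b\ne0$ and $b_2,b_3\ge0$. We cannot have $b_2=b_3=0$, since $P_1$ takes both signs.

Conversely, let $-\phi$ be a trap, let $p$ be the nondegenerate maximizer of $\phi_1$, and let $A\triangleq\nabla^2\phi_1(p)$, which is negative definite. We have $p\ne0$. Indeed, if $\phi^*>0$ is the mean of $\phi$ over the unit sphere, then

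$$\Delta\phi_1(0)=\phi^*\int\|z\|\,\Delta k\,dz=(n-1)\phi^*\int\frac{k}{\|z\|}\,dz>0 .$$

Apply Proposition 4 to $d\mu=\phi(p+z)\,dz$. The resulting $\nu$ is locally finite, because $\mu$ is. By (2.3) and (4.3),

$$\phi_1(sp)=s\,\phi_{1/s}(p)=s^{n+1}\int K(s\|z\|)\,d\mu=\int s^nm(sr)\,d\nu(r).$$

Differentiating once and twice at $s=1$ gives $\int P_1d\nu=0$ and $\int P_2d\nu=\langle p,Ap\rangle<0$. The Abel transform of the profile of $\Delta k$ is $P_3$, so

$$\int P_3\,d\nu=\int\Delta k\,d\mu=\operatorname{tr}A<0 .$$

These three relations are incompatible with (4.2). □

*Proof of Theorem 4.* With $\beta=\alpha+\frac12$, we have $m(r)=c(1-r^2)_+^\beta$ for some $c>0$. The logarithm of $r^nm(r)$ has negative second derivative on $(0,1)$ and is maximal at $r^2=n/(n+2\beta)$. At this point $P_1=0$ and $P_2<0$, while

$$P_3=2c\beta(1-r^2)^{\beta-2}\big[2(\beta-1)r^2-(n-1)(1-r^2)\big]=\frac{4c\beta(1-r^2)^{\beta-2}}{n+2\beta}\,(\beta-n).$$

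If $\alpha<n-\frac12$, then $\beta<n$, and Proposition 5, applied to a point mass, provides a trap.

Now let $\alpha\ge n-\frac12$, so that $\alpha>1$. Near $\hat x$ we have $f(x)=f(\hat x)-\phi(x-\hat x)$, where $\phi$ is homogeneous and Lipschitz and $\phi(x)\ge c'\|x\|$ with $c'>0$. Let $p$ be a stationary point of $\phi_1$ and let $d\mu=c_\alpha\phi(p+z)\,dz$. By (2.3), $\partial_\varepsilon\phi_\varepsilon(p)=\phi_1(p)$ at $\varepsilon=1$, so $a(\mu)=1$. If $\Delta\phi_1(p)\le0$, Proposition 6(ii) gives $\alpha-\frac12<n-1$, which is false. Thus $\Delta\phi_1>0$ at every stationary point of $\phi_1$.

Furthermore, by Euler's identity,

$$\langle\nabla\phi_1(x),x\rangle=\int\big[\phi(x+z)-\langle\nabla\phi(x+z),z\rangle\big]k_\alpha(z)\,dz\ge c'\|x\|-2\operatorname{Lip}\phi .$$

Hence $\|\nabla\phi_1\|\ge c'/2$ outside a compact set. By continuity and compactness, there is a $\gamma>0$ such that $\|\nabla\phi_1(x)\|\le\gamma$ implies $\Delta\phi_1(x)\ge\gamma$. Rescaling by (2.3), and reducing $\gamma$ if necessary, gives the stated implication. In particular there is no trap. □

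## 5. SEMIALGEBRAIC AND LIPSCHITZ FUNCTIONS

In this section $k=k_\alpha$. A semialgebraic function need not be conical at a maximizer, and minimizers of $f_\varepsilon$ may approach that point at distances much larger than $\varepsilon$. The threshold is nevertheless unchanged.

**Theorem 5.** *Let $\alpha>n-\frac12$ be rational. Let $f$ be semialgebraic and locally Lipschitz, with a strict local maximizer $\hat x$. There is a $\gamma>0$ such that*

$$\|x-\hat x\|\le\gamma,\quad0<\varepsilon\le\gamma,\quad\nabla f_\varepsilon(x)=0\quad\Longrightarrow\quad\Delta f_\varepsilon(x)<0 .$$

We use two published results.

(F1) If a semialgebraic function $g(\lambda,z)$ is integrable in $z$ for each $\lambda$, then $\lambda\mapsto\int g(\lambda,z)\,dz$ is definable in the structure $\mathbb R_{\rm an,exp}$ [8].

(F2) This structure is o-minimal [9]. Hence derivatives of definable functions are definable, and a point in the closure of a definable set is the limit of a definable curve in that set. Also, a definable function of $\varepsilon>0$ is $C^1$, and is constant or strictly monotone, for all small $\varepsilon$.

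*Proof.* Let $\hat x=0$ and $\phi\triangleq f(0)-f$, and let $L$ be a Lipschitz constant for $\phi$ near $0$. Suppose that the assertion is false. By (F1) and (F2), there is a definable $C^1$ curve $x(\varepsilon)\to0$, defined for small $\varepsilon>0$, on which $\nabla\phi_\varepsilon=0$ and $\Delta\phi_\varepsilon\le0$. Put

$$v(\varepsilon)\triangleq\phi_\varepsilon(x(\varepsilon))>0,\qquad d\mu_\varepsilon\triangleq\frac{c_\alpha\,\phi(x(\varepsilon)+\varepsilon z)}{v(\varepsilon)}\,dz\quad\text{on }B .$$

Each $\mu_\varepsilon$ is admissible and has $T_0=1$. By stationarity, $v'$ equals the partial derivative $\partial_\varepsilon\phi_\varepsilon$ at $x(\varepsilon)$. Therefore $a(\mu_\varepsilon)=\varepsilon v'/v$ and $|v'|\le L$. Since $v\to0$, we have $v\le L\varepsilon$.

By Proposition 6(i), $T_1$ and $T_2$ are bounded along the curve. So $a(\mu_\varepsilon)$ is bounded and, being definable, has a limit $a$. We have $a\ge1$. Otherwise $\varepsilon v'/v<\theta$ near $0$ for some $\theta<1$, so that $v\ge c\varepsilon^\theta$ with $c>0$, contradicting $v\le L\varepsilon$.

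The measures $\mu_\varepsilon$ are uniformly bounded on compact subsets of $B$. Let $\mu$ be a vague limit along a sequence $\varepsilon\to0$. The contribution of $\{1-\|z\|^2<\eta\}$ to either $T_0$ or $T_1$ is at most $\eta T_2$. Hence $T_0$ and $T_1$ pass to the limit, while $T_2$ is lower semicontinuous. It follows that $\mu$ is admissible and that $a(\mu)=a$.

It remains to show that $\mu$ is the restriction of a ruled measure. Let $\zeta$ be a semialgebraic $C^1$ function with compact support in $B$, and put

$$I(\varepsilon)\triangleq\int\zeta\,d\mu_\varepsilon=\frac{c_\alpha}{\varepsilon^nv(\varepsilon)}\int\phi(y)\,\zeta\Big(\frac{y-x(\varepsilon)}\varepsilon\Big)dy .$$

This function is bounded and definable. Thus $\varepsilon I'(\varepsilon)$ has a limit in $[-\infty,\infty]$, and boundedness of $I$ forces the limit to be zero. Differentiating, we obtain

$$-\varepsilon I'(\varepsilon)=\int\Big[\big(n+a(\mu_\varepsilon)\big)\zeta+\langle x'(\varepsilon)+z,\nabla\zeta\rangle\Big]d\mu_\varepsilon\longrightarrow0 .\tag{5.1}$$

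Every function in $C^1_c(B)$ is a $C^1$ limit of polynomials multiplied by one fixed semialgebraic cutoff. The limiting identities below therefore hold for all $\zeta\in C_c^1(B)$. By (F2), there are two cases.

*Case 1: $\|x'\|\to\infty$ and $x'/\|x'\|\to e$.* Dividing (5.1) by $\|x'\|$ gives $\int\langle e,\nabla\zeta\rangle\,d\mu=0$. Since $B$ is convex, $\mu$ is an integral of arc length measures on lines parallel to $e$, restricted to $B$.

*Case 2: $x'\to p\in\mathbb R^n$.* Now

$$\int\big[(n+a)\zeta+\langle p+z,\nabla\zeta\rangle\big]d\mu=0 .$$

If $-p\in B$, test functions shrinking to $-p$ show that $\mu$ has no atom there. Away from $-p$, use polar coordinates $z=-p+\tau\omega$. The integrand is then $\tau^{1-n-a}\partial_\tau(\tau^{n+a}\zeta)$, so the measure $\tau^{1-n-a}\mu$ has zero derivative in $\tau$. Each ray meets $B$ in an interval. Hence $d\mu=\tau^{n+a-1}d\tau\,d\sigma(\omega)$ on $B$ for some measure $\sigma$, and the density $\tau_+^{n+a-1}$ is convex.

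In both cases Proposition 6(ii) gives $(\alpha-\frac12)a\le n-1$. This contradicts $a\ge1$ and $\alpha>n-\frac12$. □

**Corollary.** *Let $\alpha\ge0$ be an integer. There is a locally Lipschitz semialgebraic $f$ for which local minimizers of $f_\varepsilon$ accumulate, as $\varepsilon\to0$, at a strict local maximizer of $f$ if and only if $\alpha\le n-1$.* □

A general Lipschitz function may itself have local minimizers accumulating at a maximizer, so the stages must now be linked. We assume that each stage improves on its starting point and ends at a point satisfying the trace part of the second order necessary condition:

$$f_{\varepsilon_{i+1}}(x_{i+1})\le f_{\varepsilon_{i+1}}(x_i),\qquad\Delta f_{\varepsilon_i}(x_i)\ge0\qquad\text{for all } i .\tag{5.2}$$

**Theorem 6.** *(a) Let $\alpha>n+1$. There is a $q<1$, depending only on $n$ and $\alpha$, with the following property. If $f$ is locally Lipschitz, $\varepsilon_i\searrow0$, $\varepsilon_{i+1}\ge q\varepsilon_i$ and (5.2) holds, then $\{x_i\}$ does not converge to a strict local maximizer of $f$.*

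*(b) Let $1<\alpha<n+1$, and let $\varepsilon_i=q^i$ with $q<1$ sufficiently close to $1$. There are a Lipschitz function $f$ and nondegenerate minimizers $x_i$ of $f_{\varepsilon_i}$ which satisfy (5.2) and converge to the strict global maximizer of $f$.*

*Proof.* (a) Suppose that $x_i\to\hat x$, a strict local maximizer. Put $\phi\triangleq f(\hat x)-f$ and $d_i\triangleq\phi_{\varepsilon_i}(x_i)$, and consider only large $i$. Then $d_i>0$, $d_i\to0$ and, with $L$ a local Lipschitz constant,

$$d_{i+1}\ge\phi_{\varepsilon_{i+1}}(x_i)\ge d_i-L(\varepsilon_i-\varepsilon_{i+1}).$$

Summation gives $d_i\le L\varepsilon_i$.

The measure $d\mu=c_\alpha\phi(x_i+\varepsilon_iz)\,dz$ is admissible. Write $t=1-\|z\|^2$ and $\lambda=\varepsilon_{i+1}/\varepsilon_i$. Jensen's inequality and Proposition 6(i) give

$$\phi_{\varepsilon_{i+1}}(x_i)=\lambda^{-n-2\alpha}\int_B\Big(1-\frac{1-\lambda^2}{t}\Big)_+^\alpha t^\alpha\,d\mu\ \ge\ Q(\lambda)\,d_i ,$$

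where

$$Q(\lambda)\triangleq\lambda^{-n-2\alpha}\Big(1-(1-\lambda^2)\Big(1+\frac n{2\alpha-2}\Big)\Big)_+^\alpha .$$

We have $Q(1)=1$ and $Q'(1)=n/(\alpha-1)<1$. Fix $\theta\in(Q'(1),1)$, and choose $q<1$ so that $Q(\lambda)\ge\lambda^\theta$ on $[q,1]$. Then $d_i/\varepsilon_i^\theta$ is eventually nondecreasing and positive, which contradicts $d_i\le L\varepsilon_i$.

(b) Since $1<\alpha<n+1$, there is an $r\in(0,1)$ with

$$\frac{n+1}{2\alpha}<\frac{r^2}{1-r^2}<\frac n{2\alpha-2}.$$

Let $F\ge0$ be smooth, rotationally symmetric, not identically zero, and supported in a thin shell about $\|z\|=r$. For the measure $F\,dz$, both $T_1/T_0$ and $T_2/T_1$ are close to $1+r^2/(1-r^2)$. By (4.6) and symmetry, the origin is a nondegenerate maximizer of $F_1$, and $\partial_\varepsilon F_\varepsilon(0)>F_1(0)$ at $\varepsilon=1$. Consequently $F_q(0)<qF_1(0)$ for all $q<1$ near $1$.

Given such a $q$, choose $b\in\mathbb R^n$ so large that the balls $q^j(b+2B)$, $j\in\mathbb Z$, are disjoint. Let

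$$\phi(y)\triangleq\eta\|y\|+\sum_{j\in\mathbb Z}q^jF(q^{-j}y-b).$$

This function is Lipschitz, is positive off the origin, and satisfies $\phi(qy)=q\phi(y)$. For small $\eta>0$, Proposition 1 provides a nondegenerate maximizer $p$ of $\phi_1$ near $b$, and by continuity $\phi_q(p)<q\phi_1(p)$. Take $f=-\phi$ and $x_i=q^ip$. By self-similarity, $x_i$ is a nondegenerate minimizer of $f_{\varepsilon_i}$, and

$$\phi_{\varepsilon_{i+1}}(x_i)=q^i\phi_q(p)<q^{i+1}\phi_1(p)=\phi_{\varepsilon_{i+1}}(x_{i+1}).$$

Thus (5.2) holds. □

## 6. CONCLUSION

Kernels which have the same first order convergence theory can behave very differently at a maximizer. In every dimension $n\ge2$, averages over cubes or balls can lead steepest descent to the global maximizer of a piecewise linear function. For semialgebraic functions, the kernel $(1-\|z\|^2)_+^n$ keeps all local minimizers of $f_\varepsilon$ away from any given strict local maximizer once $\varepsilon$ is small. It is no harder to sample than a ball: one keeps the first $n$ coordinates of a uniform point in the unit ball of $\mathbb R^{3n}$. The exponent $n$ is the least integer with this property.

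We have not decided the endpoint $\alpha=n-\frac12$, or irrational $\alpha>n-\frac12$, in Theorem 5, nor the endpoint $\alpha=n+1$ in Theorem 6. The positive results exclude strict local maximizers only; they do not assert that the limit is a local minimizer.
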